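# Minimisation of Proximal Polyak-Łojasiewicz Functions over Unknown Convex Sets: Nearly Tight Zeroth-Order Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimisation of $F=f+h$ on $\mathbb R^n$ from exact values of $F$ is considered, where $f$ is smooth and $h$ is convex, for example the indicator of an unknown convex set. Under the proximal Polyak-Łojasiewicz condition with condition number $\kappa$, let $K=\kappa\log(\Delta/\epsilon)$. Given a starting ball on which the optimality gap is at most $\Delta$, accuracy $\epsilon$ is reached with $n^2K$ values, up to logarithmic factors. Conversely, if $n$ and $\kappa$ exceed a fixed power of $\log(nK)$, every randomised algorithm needs $n^2K/\mathrm{polylog}(nK)$ values. This holds even if $f$ is a known quadratic and a convex function defining the constraint can be evaluated exactly. The same bounds, under the corresponding restrictions and with $K$ of order $\epsilon^{-2}$, hold for finding stationary points.

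## I. Introduction

Zeroth-order methods are used when a problem is available only through a simulation or an experiment. Often the constraints are as opaque as the cost, and the solver learns that a point is infeasible only because the evaluation fails [1], [2]. Complexity results for nonconvex problems over convex sets usually avoid this difficulty by assuming that projections are available, see e.g. [3].

For convex problems the price of an unknown set is now understood. Lee, Sidford and Vempala [4] gave an algorithm using $n^2$ membership and value queries, up to logarithms. Nearly quadratic lower bounds were proved for exact function values by Kerger [5] (deterministic methods) and Zhang et al. [6] (randomised methods), and for membership queries by Vempala [7].

The Polyak-Łojasiewicz (PL) inequality and its proximal form [8] give global convergence without convexity, in $K=\kappa\log(\Delta/\epsilon)$ proximal gradient steps. Farzin and Shames [9] analysed the random oracle of [10] under these conditions. They wrote the constrained problem as the minimisation of $f+\mathcal I_{\mathcal X}$ and, using exact projections onto a compact $\mathcal X$, obtained convergence to a neighbourhood of the optimal value.

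Several lower bounds address the number of steps. Order $K$ gradients are necessary for deterministic methods on PL functions [11]. For stationarity, order $\epsilon^{-2}$ gradients are necessary [12], already in dimension seven [13]. Deterministic methods also need order $\epsilon^{-2}$ projections [14], and order $\epsilon^{-4}$ subgradients for Lipschitz weakly convex functions in high dimension [15].

In this paper we ask what the problem of [9] costs when the whole of $f+\mathcal I_{\mathcal X}$ is a black box. Simulating every projection costs about $n^2K$ queries. But the set is convex and never changes, so one might hope to pay for learning it once. The cost would then be about $n^2+nK$, close to the $\mathcal O(nK)$ values that finite differences need when projections are free.

We show that no such saving is possible. When $n$ and $\kappa$ are at least polylogarithmic in $nK$, the complexity is $n^2K$ up to logarithmic factors, and $nK$ queries are necessary, up to such factors, even with separating hyperplanes. To our knowledge, no earlier lower bound multiplies the $n^2$ cost of convex optimisation by the nonconvex iteration count. The lower bound is the main contribution. The upper bound combines known tools with a warm start, and it covers unbounded feasible sets, a case that [9] left for future work.

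Section II gives the background and Section III states the problems. The bounds are proved in Section IV. Section V concludes, and three auxiliary lemmas are in the appendix.

## II. Preliminaries

The norm is Euclidean, $\mathbb B(x,r)$ is a closed ball, and $a_+=\max\{a,0\}$. The indicator $\mathcal I_{\mathcal X}$ is $0$ on $\mathcal X$ and $\infty$ elsewhere. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute. A function $\phi$ is *$\rho$-weakly convex* if $\phi+\frac\rho2\|\cdot\|^2$ is convex. For finite functions this can be checked locally, and the one-sided directional derivatives $\phi'(x;u)$ exist.

Let $F=f+h$, where $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, $h$ is closed, proper and convex, and $F^\ast=\inf F$ is finite. Write $\partial F=\nabla f+\partial h$. For $x\in\operatorname{dom}h$ let

$$Q(x)=-2L\min_{x'}\Big\{\tfrac L2\|x'-x\|^2+\langle\nabla f(x),x'-x\rangle+h(x')-h(x)\Big\}.\tag{1}$$

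**Definition 1 (Proximal PL Functions [8]).** $F$ is *proximal PL* (PPL) with constant $l>0$ if $\frac12Q(x)\ge l(F(x)-F^\ast)$ on $\operatorname{dom}h$.

**Definition 2 (Stationary Points).** A point is *$\epsilon$-stationary* if it lies within distance $\epsilon/L$ of a point at which $\partial F$ has an element of norm at most $2\epsilon$.

**Definition 3 (Roundings).** An *$R$-rounding* of a convex body $S$ is an ellipsoid contained in $S$ whose dilation by $R$ about its centre contains $S$.

The following facts are standard, cf. [8]. We prove them to fix the constants.

**Lemma 1.** Let $x\in\operatorname{dom}h$.

(a) If $Q(x)\le\epsilon^2$, then $x$ is $\epsilon$-stationary.

(b) $\min_{x'}\{F(x')+L\|x'-x\|^2\}\le F(x)-Q(x)/(6L)$.

(c) If $0<\mu\le L$ and $\|\zeta\|^2\ge2\mu(F(x')-F^\ast)$ for all $x'$ and all $\zeta\in\partial F(x')$, then $F$ is PPL with $l=\mu/7$.

*Proof.* Let $x^+$ be the minimiser in (1) and $Q=Q(x)$. Strong convexity gives $\|x^+-x\|\le\sqrt Q/L$. The vector $\nabla f(x^+)-\nabla f(x)-L(x^+-x)$ lies in $\partial F(x^+)$ and has norm at most $2\sqrt Q$, which proves (a).

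For (b), take $x'=x+(x^+-x)/3$ and use the smoothness of $f$ and the convexity of $h$.

For (c), the subgradient above gives $F(x^+)-F^\ast\le2Q/\mu$. Smoothness gives $F(x)-F(x^+)\le Q/(2L)+L\|x^+-x\|^2\le3Q/(2L)$. Adding, $F(x)-F^\ast\le7Q/(2\mu)$. ∎

## III. Problems of Interest

A query at $x\in\mathbb R^n$ returns $F(x)\in\mathbb R\cup\{\infty\}$. Algorithms may be adaptive and randomised, and their cost is the worst-case number of queries. They are given $L$, $\Delta$ and a starting ball such that

$$F\le F^\ast+\Delta\quad\text{on }\mathbb B(x_0,r).$$

Some such information is needed even to find a feasible point. Put $R_0=2+\sqrt{\Delta/L}/r$. We study two problems.

**(G) Global minimisation.** $F$ is PPL with a known constant $l\le L$, and $\epsilon\le\Delta/60$. Find $x$ with $F(x)-F^\ast\le\epsilon$. Here $\kappa=L/l$ and $K=\kappa\log(\Delta/\epsilon)$.

**(S) Stationarity.** No PPL condition is assumed, and $\epsilon^2\le L\Delta/4$. Find an $\epsilon$-stationary point. Here $\kappa=K=L\Delta/\epsilon^2$.

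## IV. Main Results

### A. Upper Bound

Algorithm 1 is an inexact proximal point method, as in [16], whose subproblems are solved in the manner of [4]. It carries an ellipsoid from one step to the next, so that late steps are no more expensive than early ones.

Let $\Delta_k=(1-\frac1{6\kappa})^k\Delta$ for (G) and $\Delta_k=\Delta$ for (S). Define

$$P_k(x)=F(x)+L\|x-x_k\|^2,\qquad S_k=\{x:P_k(x)\le F(x_k)+\Delta_k\}.$$

Both are convex.

**Algorithm 1.** For $k=0,\dots,\lceil8K\rceil$:

1. Compute a $20n^{3/2}$-rounding of $S_k$ by Lemma 7(b).
2. Compute $x_{k+1}\in S_k$ with $P_k(x_{k+1})\le\min P_k+\Delta_k/(24\kappa)$ by Lemma 7(a).
3. For (S) only: if $F(x_{k+1})>F(x_k)-\epsilon^2/(8L)$, return $x_k$.

For (G), return the last iterate.

**Theorem 1.** For $0<p<1/2$, Algorithm 1 solves (G) or (S) with probability at least $1-p$ using
$$\mathcal O\big(n^2K\log^2(nK/p)+n^2\log^2R_0\big)$$
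values of $F$.

*Proof.* Run each subroutine with failure probability $p/(20K)$, and suppose that none fails.

For (G), Lemma 1(b) gives
$$F(x_{k+1})-F^\ast\le\big(1-\tfrac1{3\kappa}\big)(F(x_k)-F^\ast)+\tfrac{\Delta_k}{24\kappa}.$$
By induction $F(x_k)-F^\ast\le\Delta_k$, so the output is correct.

For (S), the values decrease until step 3 returns, so again $F(x_k)-F^\ast\le\Delta_k$. The return occurs at some $k\le8K$. At that step Lemma 1(b) gives $Q(x_k)/6<\epsilon^2/8+\epsilon^2/24$, and Lemma 1(a) applies.

It remains to supply the initial roundings that Lemma 7 requires. Note that $S_k\subseteq\mathbb B(x_k,\sqrt{2\Delta_k/L})$. With $r'=\min\{r,\sqrt{\Delta/L}\}$ we have $P_0\le F(x_0)+2\Delta$ on $\mathbb B(x_0,r')$. Hence $\mathbb B(x_0,r'/2)$ is a $3R_0$-rounding of $S_0$.

The bound on the radius of $S_k$, together with $|F(x_{k+1})-F(x_k)|\le\Delta_k$, gives
$$P_{k+1}\le F(x_{k+1})+10\Delta_k\ \text{ on }S_k,\qquad P_k\le F(x_k)+10\Delta_k\ \text{ on }S_{k+1}.$$
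By convexity and $\Delta_{k+1}\ge\Delta_k/2$,
$$x_{k+1}+\tfrac1{20}(S_k-x_{k+1})\subseteq S_{k+1},\qquad x_k+\tfrac1{10}(S_{k+1}-x_k)\subseteq S_k.$$
Thus an $R$-rounding of $S_k$, shrunk by the factor $20$ towards $x_{k+1}$, is a $400R$-rounding of $S_{k+1}$.

For step 2, minimise $t$ over $\{(x,t):x\in S_k,\ P_k(x)-F(x_k)\le t\Delta_k\le2\Delta_k\}$ to relative accuracy $1/(72\kappa)$. This body lies between $S_k\times[1,2]$ and $S_k\times[-1,2]$, so step 1 provides an $\mathcal O(n^{3/2})$-rounding of it. Each membership test costs one value of $F$. Summing the costs in Lemma 7 completes the proof. ∎

### B. Lower Bound

**Theorem 2.** There is an absolute constant $C$ with the following property. Fix the parameters of (G) or (S), put $\lambda=\log(nK)$, and assume $\min\{n,\kappa\}\ge\lambda^C$. Then there are

- a concave quadratic $f$, a compact convex set $\mathcal C$ and a starting ball with $R_0\le(nK)^C$, all known to the algorithm, and
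- a family of convex functions $\Psi:\mathbb R^n\to\mathbb R$,

such that each of the choices
$$h=\mathcal I_{\{x\in\mathcal C:\ \Psi(x)\le0\}},\qquad h=\mathcal I_{\mathcal C}+2\Psi_+\tag{2}$$
gives an instance of the problem. For either choice, an algorithm that succeeds with probability at least $1/2$ for every $\Psi$ in the family needs at least $n^2K/\lambda^C$ exact values of $\Psi$. If each query also returns a suitably chosen subgradient of $\Psi$, it needs at least $nK/\lambda^C$ queries.

Since $\Psi(x)$ determines $F(x)$, this matches Theorem 1 up to a power of $\lambda$.

The proof has four parts. We build a function, called a maze, that cannot be minimised without finding about $\kappa$ hidden vectors, called keys. We nest about $\log(\Delta/\epsilon)$ mazes and split each of these keys into about $n$ Gaussian shares. We put the shares into separate convex constraints, so that a query measures only one share. Finally, we show that every key costs about $n^2$ queries and that these costs add up.

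Several ingredients have precedents. A valley whose surroundings slope back to its entrance goes back to Vavasis [17], gated chains appear in [12], and recursive subdivision of a valley appears in [13]. Hiding a sum of vectors behind a maximum, and revealing the maximising index to obtain a product posterior, come from [5], [6]. The new difficulty is to place up to exponentially many such sums in one convex set without creating spurious stationary points or allowing work to be shared.

#### 1) Mazes

Let $r_0=e^{-6}$. On $\mathbb R^m$ define
$$\beta(y)=\min\{1,\,4(1-\|y\|^2/r_0^2)_+^2\},\qquad\omega(y)=1/(1+\|y\|^2).$$
Then $-\beta$ is $\mathcal O(1)$-Lipschitz and $\mathcal O(1)$-weakly convex. Also $\beta=0$ for $\|y\|\ge r_0$, and $\beta=1$ exactly when $\|y\|\le r_0/\sqrt2$. As $y$ moves towards $0$ at unit speed:

- $\beta$ does not decrease, and it increases at rate at least $1$ if $\frac14\le\beta<1$;
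- $\omega$ increases, at rate $\Omega(1)$ if $\beta<1$ and $\|y\|\le3$.

Fix smooth functions $\chi,a:\mathbb R\to[0,1]$. The step $\chi$ is $0$ up to $0.4$ and $1$ from $0.6$. The bump $a$ is $1$ on $[0.3,0.7]$ and $0$ outside $[0.2,0.8]$. Put $C_0=20\max|a'|$.

A *maze of depth $0$*, or *leaf*, is the function $M(y)=1-\beta(y-e)$. It has height $H_0=1$, domain $D=\mathbb B(0,2)\subset\mathbb R^m$ and *exit key* $e$.

A *maze of depth $j\ge1$* is built from $N=N_j\le H_{j-1}^{1/3}$ mazes $M_1,\dots,M_N$ of depth $j-1$, called its children, and unit vectors $p_1,\dots,p_N\in\mathbb R^m$, called *inner keys*. The children have a common variable $z'$ and differ only in their keys. The new variable is
$$z=(\sigma s,\sigma y^0,\sigma y^1,z'),\qquad\sigma=c_0H_{j-1}^{2/3},$$
where $c_0\le1$ is a small absolute constant. We call $s\in\mathbb R$ a *clock* and $y^0,y^1\in\mathbb R^m$ *registers*. The domain $D$ is given by $0\le s\le3N$, $\|y^0\|\le2$, $\|y^1\|\le2$, and $z'$ in the domain of the children.

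Set $\beta_0=\omega_0=1$ and, for $1\le t\le N$,
$$\beta_t=\beta(y^{t\bmod2}-p_t),\quad\omega_t=\omega(y^{t\bmod2}-p_t),\quad a_t=a(s-t+1),\quad q_t=\Big(1-\frac{10M_t(z')}{H_{j-1}}\Big)_+^2.$$
Define
$$W=1+\sum_t\chi(s-t+1)(\beta_t-\beta_{t-1}),\qquad U_t=\frac{M_t(z')}{H_{j-1}}+4-(\beta_{t-1}q_t+\beta_t)(\omega_{t-1}+\omega_t),$$
$$M(z)=H_{j-1}\Big[C_0\big((2N-s)_++2s(1-W)\big)+\sum_ta_tU_t\Big].\tag{3}$$
Outside $[0,3N]$, replace $s$ in these formulas by a smooth saturation of $s$ with values in $[-1,3N+1]$ and with first two derivatives $\mathcal O(1)$. The height is $H_j=10C_0NH_{j-1}$ and the exit key is $p_N$.

Informally, the clock can advance past slot $t$ only when a register holds $p_t$. The term $U_t$ points to $p_t$ once $p_{t-1}$ is held and child $t$ is solved.

All leaves share one register $y$. A point *hits* a key if the corresponding register is at distance at most $r_0$ from it. The *gate* $\alpha_\nu$ of a leaf $\nu$ is the product of the factors $a_t$ on the path from the root to $\nu$. Gates depend only on clocks, and different leaves have gates with disjoint supports. The key of leaf $\nu$ is written $e_\nu$.

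**Lemma 2.** For suitable absolute constants $c_0$ and $C_1$, a maze of depth $J\ge1$ and height $H$ has the following properties whenever $\Gamma\ge C_1^J$.

(i) $0\le M\le H$, and $M\ge H/10$ wherever the exit key is not hit. Also $0\in D$, $\operatorname{diam}D\le H$, and the number of leaves lies in $[H/\Gamma,H]$.

(ii) $M$ is $\Gamma\sqrt H$-Lipschitz and $\Gamma$-weakly convex. The gradients and Hessians of the gates have norm at most $\Gamma$.

(iii) The set $Z=\{z\in D:M(z)=0\}$ is convex, and all gates vanish on it. It contains a ball $\mathbb B(z^\circ,c_1)$, where $c_1=c_0r_0/2$. The point $z^\circ$ has $y=0$, one of its registers equals the exit key, and its other coordinates do not depend on the keys.

(iv) Suppose that all $\|e_\nu\|\le2$. At each $z\in D\setminus Z$ there is a unit direction $u$, feasible for $D$, of one of two types:

- *type 1:* $u$ does not move $y$, and $M'(z;u)\le-1$;
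- *type 2:* $u$ moves only $y$, towards some $e_\nu$ with $\alpha_\nu(z)=1$ and $\|y-e_\nu\|>r_0/\sqrt2$, and $M'(z;u)\le0$.

*Proof.* (i) $W$ is a convex combination of two consecutive $\beta_t$. It equals $1$ for $s\le0.4$ and $\beta_N$ for $s\ge N$. Since $0\le U_t\le5$, we get $0\le M\le H_j$. If $\beta_N=0$, then $(2N-s)_++2s(1-W)\ge N$, so $M\ge H_j/10$. Both bounds also hold for a leaf. The diameter is at most $4+11\sum_{j<J}H_j\le H$, and there are $H/(10C_0)^J$ leaves.

(ii) Let $G_j$ and $\rho_j$ be the Lipschitz and weak convexity constants at depth $j$. Expression (3) is nonincreasing in each $\beta_t$ and $\omega_t$ with $t\ge1$, and nondecreasing in $M_t$. Locally it involves only boundedly many of these. The term $(2N-s)_+$ is a maximum of two smooth functions. Apply Lemma 8 to $2s(1-W)/N$ and to $a_tU_t$. Since $\sigma^2\ge c_0^2NH_{j-1}$, this gives
$$G_j=\mathcal O(\sqrt{H_j}+G_{j-1}),\qquad\rho_j=\mathcal O(1+G_{j-1}^2/H_{j-1}+\rho_{j-1}).$$
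The bounds on $M$ follow by induction. The derivatives of the gates are $\mathcal O(J)$ because $\sigma\ge c_0$.

(iii) Within $D$, the set $Z$ is given by $s\ge2N$ and $\beta_N=1$ at the top level. For $z^\circ$ take $s=5N/2$, $y^{N\bmod2}=p_N$, and the centre of every other factor of $D$.

(iv) We use induction. At depth $0$, with gate $1$, a type 2 direction exists wherever $M>0$. At depth $j$ we either use a direction supplied by a child, or decrease $M$ at rate $\Omega(H_{j-1}/N)$ by moving $s$, $y^0$ or $y^1$ at unit speed. The latter move is of type 1: its rate in the variable $z$ is $\Omega(H_{j-1}/(N\sigma))=\Omega(1/c_0)$, which is at least $1$ for small $c_0$.

First suppose that $s-t+1\in[0.4,0.6]$ for some $1\le t\le N$, so that $a_t=1$ nearby. If $M_t(z')>0$, use the direction of child $t$. It keeps its type because $\partial M/\partial M_t\ge1$. Otherwise $q_t=1$. With $c$ a small absolute constant, there are three cases.

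- If $\beta_{t-1}=\beta_t=1$, increase $s$.
- If $\beta_{t-1}+\beta_t\le c/N$, decrease $s$. The $s$-derivative of $2N-s+2s(1-W)$ is $1-\mathcal O(c)\ge\frac12$.
- Otherwise choose $t'\in\{t-1,t\}$ with $\beta_{t'}<1$ and move its register towards $p_{t'}$. Then $\beta_{t'}$ does not decrease, and $\omega_{t'}$ increases at rate $\Omega(1)$. The coefficient of $\omega_{t'}$ in $U_t$ is at most $-c/N$.

For all other $s$, we have $W=\beta_{t'}$ nearby for a single $t'$. Moreover $|\partial_s\sum_ta_tU_t|\le C_0/4$.

- If $\beta_{t'}=1$, then $s<2N$ because $z\notin Z$. Increase $s$.
- If $\beta_{t'}<\frac14$, then $s>0.6$. Decreasing $s$ lowers $(2N-s)_++2s(1-W)$ at rate at least $\frac12$.
- Otherwise $s>0.6$ again. Moving the register towards $p_{t'}$ lowers $2s(1-W)$ at rate at least $1$. If some $a_t\ne0$, then $t'\in\{t-1,t\}$ and the other key in $U_t$ uses the other register, so $U_t$ does not increase. ∎

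Given a target $\bar H\ge10C_0$, choose
$$N_j=\big\lfloor\min\{H_{j-1}^{1/3},\ \bar H/(10C_0H_{j-1})\}\big\rfloor$$
for as long as this is positive. The final height satisfies $\bar H/(10C_0)\le H\le\bar H$. Every step except possibly the last has $H_j\ge5C_0H_{j-1}^{4/3}$, so $J=\mathcal O(\log\log\bar H)$.

#### 2) Nesting the mazes and splitting the keys

For a large absolute constant $C_2$, set
$$\Gamma=\lambda^{C_2},\quad\Lambda=C_2\lambda,\quad\theta=\frac1{16\Lambda\Gamma},\quad\delta=\frac{r_0\theta}{20},\quad\rho=4\Gamma,\quad\bar H=\frac{\kappa\delta^2}{84\rho}.$$
Take $C$ much larger than $C_2$, so that $\bar H\ge10C_0$. Choose the shape of the maze as above. Since $J=\mathcal O(\log\lambda)$, Lemma 2 applies with this $\Gamma$. Set
$$m=\Big\lfloor\frac n{3J+2}\Big\rfloor\ge\Lambda,\qquad A=2\Gamma\sqrt H+8\sqrt m,\qquad\eta=\frac{c_1\delta}{4AH}.$$
Then $\log(1/\eta)=\mathcal O(\lambda)$. For (G), let $P$ be the largest integer with $\eta^{2(P-1)}\ge60\epsilon/\Delta$. For (S), let $P=1$.

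Take mazes $M^0,\dots,M^{P-1}$ of this shape, called *phases*. Their total number $\mathcal N$ of leaves satisfies
$$K/\lambda^{\mathcal O(1)}\le\mathcal N\le K.\tag{4}$$
Draw the inner keys uniformly from the unit sphere. For each leaf $\nu$, draw standard Gaussian *shares* $g_{\nu1},\dots,g_{\nu m}\in\mathbb R^m$ and set $e_\nu=\frac1m\sum_ig_{\nu i}$. All draws are independent.

Let $z_k^\circ$ be the point of Lemma 2(iii) for phase $k$. Define
$$o_0=0,\qquad o_{k+1}=o_k+\eta^kz_k^\circ,\qquad\xi_k=(z-o_k)/\eta^k,\qquad D_k=o_k+\eta^kD$$
for $k<P$, and put $D_P=\{o_P\}$ and $M^P\equiv0$. Hits in phase $k$ refer to the coordinates $\xi_k$, whose leaf register is $y_k=y/\eta^k$.

Let $d_k=\operatorname{dist}(z,D_k)/\eta^k$. Let $\pi$ be the convex function with $\pi(0)=0$ and $\pi'(d)=A+\frac\delta{2H}\min\{d,H/\eta\}$. For $k\le P$ define
$$G_k=\eta^{2k}\big[M^k(\xi_k)+\pi(d_k)\big],\qquad\Phi_k=G_k+\max\{G_k,\Phi_{k+1}\},$$
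with $\Phi_{P+1}=0$. Write $\Phi=\Phi_0$ and $Z_k=\{G_k=0\}\subseteq D_k$.

Since $2H\eta<c_1$, the set $\{d_{k+1}\le H\}$ lies in the interior of $Z_k$. In particular $D=D_0\supseteq Z_0\supseteq D_1\supseteq\dots\supseteq Z_P=\{o_P\}$.

**Lemma 3.** The function $\Phi_{k+1}$ is $2\delta\eta^k$-Lipschitz, and $\Phi_k\le2\eta^{2k}(H+\pi(d_k))$. We have $\Phi_k=2G_k$ wherever the exit key of phase $k$ is not hit, and wherever $d_k\ge H$. The function $\Phi$ is $3\Gamma$-weakly convex.

*Proof.* The Lipschitz constant of $G_k$ is at most $\eta^k(2A+\delta/(2\eta))\le\delta\eta^{k-1}$. The first claim follows by downward induction. Since $\Phi_{k+1}(o_P)=0$, it implies $\Phi_{k+1}\le2\delta\eta^{2k}(d_k+H)$. This gives the bound on $\Phi_k$. It also gives $\Phi_{k+1}\le G_k$ in both stated cases, by Lemma 2(i) and $\pi(d)\ge d$.

Given $z$, let $k$ be the first index with $z\notin\operatorname{int}Z_k$. If $k=P$, then $\Phi=2G_P$ near $z$. Otherwise $d_{k+1}>H$, so $\Phi=G_k+\max\{G_k,2G_{k+1}\}$ near $z$. Each $G_k$ is $\Gamma$-weakly convex. ∎

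Fix a smooth $\psi:\mathbb R^m\to[0,3]$ with first two derivatives $\mathcal O(1)$ and $\psi(y)=\|y\|^2/2$ for $\|y\|\le2$. For a leaf $\nu$ of phase $k$, define the *terms*
$$\varphi_{\nu i}(z)=\theta\eta^{2k}\big[\alpha_\nu(\xi_k)(3\Lambda+\psi(y_k))-\Lambda-\langle g_{\nu i},y_k\rangle\big].\tag{5}$$
The clocks of $o_k$ are not random, so the only random quantity in (5) is $g_{\nu i}$. Put
$$\varphi_i=\max\{0,\max_\nu\varphi_{\nu i}\},\qquad\bar\varphi=\frac1m\sum_i\varphi_i,\qquad V=\Phi+\bar\varphi.$$
Then $V\ge0$ and $V(o_P)=0$.

When gate $\nu$ is open, the average of its terms pulls $y_k$ towards $e_\nu$. Terms with closed gates can still be positive, and the following event limits their effect.

Let $m'=\lceil m/\Lambda\rceil\le2m/\Lambda$. Let $\mathcal E$ be the event that all $\|e_\nu\|\le2$ and that every set of at most $m'$ shares satisfies
$$\sum\langle g,u\rangle^2\le9m\|u\|^2\quad\text{for all }u.\tag{6}$$
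An $m'\times m$ standard Gaussian matrix has norm above $\sqrt{m'}+2\sqrt m$ with probability at most $e^{-m/2}$ [18]. Likewise $\Pr(\|e_\nu\|>2)\le e^{-m/2}$. There are at most $(m\mathcal N)^{m'}\le e^{m/4}$ sets of $m'$ shares, so $\Pr(\mathcal E)\ge0.9$.

**Lemma 4.** On $\mathcal E$, each $z\in D\setminus\{o_P\}$ has a feasible unit direction $u$ with
$$V'(z;u)\le-\delta\sqrt{V(z)/(3H)}.$$
If $z\notin Z_0$, this direction also satisfies $V'(z;u)\le-\delta$.

*Proof.* By (6), every share has norm at most $3\sqrt m$. The gradient and Hessian of $\alpha_\nu(3\Lambda+\psi)$ have norm at most $4\Lambda\Gamma$. Hence a term of phase $k$ is $\sqrt m\,\eta^k$-Lipschitz, and $\frac14\eta^k$-Lipschitz when $y$ is fixed.

Let $k$ be the first index with $z\notin Z_k$. We move within $Z_{k-1}$, where $Z_{-1}=D$. On this set $\Phi=\Phi_k$. By Lemma 3,
$$G_k'(z;u)\le0\quad\Longrightarrow\quad\Phi'(z;u)\le G_k'(z;u)+2\delta\eta^k.\tag{7}$$
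Terms of earlier phases are affine on $Z_{k-1}$, since their gates vanish. They are negative on $D_k$, since $6\sqrt m\,\eta<\Lambda$. Terms of later phases are $\delta\eta^k$-Lipschitz. On $D_k$ they are at most $\theta\eta^{2k}(3\Lambda\eta^2+6\sqrt m\,\eta)<\theta\Lambda\eta^{2k}$.

*Case A: $z\in D_k$.* Here $k<P$ and $\|y_k\|\le2$. Call an index $i$ *exceptional* if $|\langle g_{\nu i},y_k\rangle|>\Lambda/2$ for some leaf $\nu$ of phase $k$. Since $m'\Lambda^2/4>36m$, (6) shows that fewer than $m'$ indices are exceptional. By (6) and the Cauchy–Schwarz inequality, for any choice of leaves $\nu(i)$ and any vector $u$,
$$\frac1m\sum_{i\text{ exceptional}}|\langle g_{\nu(i)i},u\rangle|\le\frac{5\|u\|}{\sqrt\Lambda}.\tag{8}$$
Consequently $\bar\varphi\le\theta\eta^{2k}(3\Lambda+10/\sqrt\Lambda)\le\eta^{2k}$ throughout $D_k$, and $V(z)\le3H\eta^{2k}$. It suffices to show $V'(z;u)\le-\delta\eta^k$ for the direction of Lemma 2(iv).

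For type 1, (7) gives $V'\le\eta^k(-1+2\delta+\frac14)$.

For type 2, with leaf $\nu$, consider a nonexceptional $i$. Then $\varphi_{\nu i}\ge\frac32\theta\Lambda\eta^{2k}$, while the other terms of phase $k$ with this index are negative. So $\varphi_{\nu i}$ alone is active, and $\varphi_i'=\theta\eta^k\langle y_k-g_{\nu i},u\rangle$. For an exceptional $i$, there is a leaf $\nu(i)$ with
$$\varphi_i'\le\theta\eta^k\big(2+|\langle g_{\nu(i)i},u\rangle|\big)+\delta\eta^k.$$
The average of $\langle y_k-g_{\nu i},u\rangle$ over all $i$ is $-\|y_k-e_\nu\|$. Applying (8) twice gives
$$\bar\varphi'\le\theta\eta^k\Big(-\frac{r_0}{\sqrt2}+\frac8\Lambda+\frac{10}{\sqrt\Lambda}\Big)+\delta\eta^k\le-9\delta\eta^k.$$
By (7), $V'\le-7\delta\eta^k$.

*Case B: $z\notin D_k$.* Here $k\ge1$ and $d=d_k\le H/\eta$. Let $u$ point towards the projection $\bar z$ of $z$ onto $D_k$, and put $E=(\bar\varphi(z)-\bar\varphi(\bar z))_+/\eta^{2k}$.

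On the segment from $z$ to $\bar z$, each term is either affine or $\sqrt m\,\eta^k$-Lipschitz. Comparing the derivative of each active term with its secant gives
$$\varphi_i'(z;u)\le\frac{\varphi_i(\bar z)-\varphi_i(z)}{\|\bar z-z\|}+2\sqrt m\,\eta^k.$$
The quotient is at most $\sqrt m\,\eta^k$, because earlier phases are inactive at $\bar z$. Hence $\bar\varphi'\le\eta^k(3\sqrt m-E/d)$.

Also $G_k'\le-\eta^k(\pi'(d)-\Gamma\sqrt H)$. By (7) and the choice of $A$,
$$V'(z;u)\le-\eta^kS,\qquad S=\pi'(d)/2+E/d\ge1.$$
Finally, $\pi(d)\le d\pi'(d)$ and $d\le2H\pi'(d)/\delta\le4HS/\delta$. Since $\bar\varphi(\bar z)\le\eta^{2k}$, Lemma 3 gives
$$V(z)\le\eta^{2k}\big(3H+2\pi(d)+E\big)\le\eta^{2k}(3H+4dS)\le\frac{3H(\eta^kS)^2}{\delta^2}.\qquad∎$$

#### 3) The instances

Each $\varphi_i$ is $\frac14$-weakly convex. By Lemma 3, the nonnegative functions
$$b_i(z)=\Phi(z)+\varphi_i(z)+\tfrac\rho2\|z\|^2$$
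are convex. Choose a nonrandom $B=(nK)^{\mathcal O(1)}$ with $B\ge2m^2+4\rho H^2$ such that, on $\mathcal E$, each $b_i$ is at most $B/2$ and is $B/\sqrt m$-Lipschitz on $D$. For $x=(z,v)$ with $v\in\mathbb R^m$, set
$$\mathcal C=D\times[0,1]^m,\qquad f(x)=\frac Bm\sum_iv_i-\frac\rho2\|z\|^2,\qquad\Psi(x)=\max_i\{b_i(z)-Bv_i\}.$$
This uses at most $(3J+2)m\le n$ coordinates. Any remaining coordinates range over a unit ball and play no role. The family in Theorem 2 consists of the outcomes in $\mathcal E$, after the rescaling below.

**Lemma 5.** On $\mathcal E$, for either choice in (2), we have $F^\ast=0$ and $F(z,v)\ge V(z)$. With $L=\rho$, the function $F$ is PPL with constant $\rho/\kappa$. If $z\notin Z_0$, every element of $\partial F(z,v)$ has norm at least $\delta/\sqrt2$. Finally, $F\le3H$ on a nonrandom ball of radius $c_1/(2B)$.

*Proof.* We have $f=V+\frac1m\sum_i(Bv_i-b_i)$. Hence $V\le F\le2B$ on $\operatorname{dom}F$, and $F^\ast=0$.

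The norm of a subgradient is at least any rate of decrease of $F$ per unit distance. There are three cases.

- If $\Psi>0$, raise all $v_i$ that attain the maximum. The rate is at least $B/\sqrt m$.
- If $\Psi\le0$ and some $Bv_i>b_i$, lower that $v_i$. The rate is $B/m$.
- If $Bv_i=b_i$ for all $i$ and $z\ne o_P$, move $z$ as in Lemma 4 while maintaining these equalities. Along this curve $F=V$, and the speed is at most $\sqrt2$.

Since $(B/m)^2\ge2B\ge F$, every $\zeta\in\partial F$ satisfies $\|\zeta\|^2\ge\delta^2F/(6H)$. The bound for $z\notin Z_0$ follows from the same three cases. Lemma 1(c) gives the PPL constant $\delta^2/(84H)\ge\rho/\kappa$.

At the centre $z_0$ of $D$ we have $y=0$, $\Phi\le2H$ and $\varphi_i\le1$. Take $Bv_i=2H+2+\frac\rho2\|z_0\|^2$ for all $i$. At this point $\Psi\le-1$ and $f=2H+2$. The ball of radius $c_1/(2B)$ about it lies in $\mathcal C$, where both functions are $2B$-Lipschitz. ∎

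Rescaling values and distances turns $(\rho,3H)$ into the prescribed $(L,\Delta)$. It changes neither $\kappa$ nor $R_0=(nK)^{\mathcal O(1)}$. We continue to work with the unscaled instance.

#### 4) The cost of the keys

With $\varphi_{0i}=0$, we can write
$$\Psi(x)=\Phi(z)+\tfrac\rho2\|z\|^2+\max_{\nu,i}\{\varphi_{\nu i}(z)-Bv_i\},\tag{9}$$
where $\nu$ is a leaf or $0$. Call the first maximising pair, in a fixed order, the *winner*. The subgradient oracle returns the least-norm Clarke subgradient of $\Phi$ plus the gradients of the quadratic and of the winning expression.

An answer is thus determined by $\Phi$ near the query, the winner, and at most $n_0$ linear measurements of the winner's share. Here $n_0=1$ for values and $n_0=m$ for subgradients. The *transcript* records the queries, winners and measurements.

**Lemma 6.** A deterministic algorithm making
$$T\le\frac{m^2\mathcal N}{8n_0\log(2m\mathcal N)}$$
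queries hits the exit keys of all phases with probability at most $1/10$.

*Proof.* We do not condition on $\mathcal E$. To *delete* a key means to replace its factors $\beta$ and $\omega$ in $\Phi$ by zero. When the exit key of phase $k$ is deleted, we also replace $\Phi_k$ by $2G_k$. The resulting $\Phi$ does not depend on the deleted key. The terms (5) are left unchanged. Note that missing a key is an open condition on the query.

*Step 1: no key can be skipped.* The *prerequisites* of an inner key $p_t$ are the exit key of child $t$ and, if $t>1$, the key $p_{t-1}$. A hit on $p_t$ is *premature* if some prerequisite was not hit by an earlier query.

Suppose that the first premature hit is on $p_t$, at query $\tau$. No earlier query hits $p_t$, or $p_{t+1}$ if that key exists, since such a hit would be premature. By Lemma 2(i), $\beta_{t-1}q_t=0$ near each earlier query. So $\beta_t$ and both coefficients of $\omega_t$ in (3) vanish there. By Lemma 3, deleting $p_t$ therefore changes no earlier answer, even if $p_t$ is the exit key of a phase.

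Query $\tau$ thus equals query $\tau$ of the run with $p_t$ deleted. That query, and the centre $o_k$ of the phase containing $p_t$, are independent of $p_t$. A uniform unit vector lies within $r_0$ of a fixed point with probability at most $e^{-m(1-r_0^2)/2}\le e^{-m/4}$, by the spherical cap bound.

There are at most $J\mathcal N$ inner keys, so a premature hit has probability at most $J\mathcal NTe^{-m/4}$. Without premature hits, hitting all the exit keys of the phases requires hitting every leaf key.

*Step 2: little-explored leaves are not hit.* Consider the transcript before query $\tau$. Let $\gamma_{\nu i}$ be the standard Gaussian law conditioned on the recorded measurements of $g_{\nu i}$. Let $R_{\nu i}$ be the set of values of this share compatible with the recorded winners. That is, at each earlier query its expression in (9) is at most the winning value, and strictly less if $(\nu,i)$ precedes the winner. Put
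$$w_\nu(\tau)=\prod_i\gamma_{\nu i}(R_{\nu i}).$$
Call $\nu$ *fresh* at time $\tau$ if its shares have received at most $m^2/2$ measurements and $w_\nu(\tau)\ge e^{-m^2}$.

Fix $\nu$ and $\tau$. Condition on the inner keys and on the shares of all other leaves, and run the algorithm with $e_\nu$ deleted. Then $\Phi$ is known. We claim that, given the transcript, the shares of $\nu$ are independent with laws $\gamma_{\nu i}(\,\cdot\mid R_{\nu i})$.

To see this, fix a sequence of winners and consider the *forced run*, in which the oracle answers as if these were the winners. The forced run makes only adaptive linear measurements of individual Gaussian vectors, so its posterior is $\bigotimes_i\gamma_{\nu i}$. The prescribed winners are the true ones exactly when $g_{\nu i}\in R_{\nu i}$ for all $i$ and some conditions determined by the transcript hold. In that case the forced and unforced runs coincide. This proves the claim.

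By Lemma 9, in the run with $e_\nu$ deleted, the probability that $\nu$ is fresh and query $\tau$ hits $e_\nu$ is at most $e^{-m}$. This run agrees with the real one until the first query that hits $e_\nu$ is answered. Hence, except with probability $\mathcal NTe^{-m}$, no leaf is fresh when first hit.

*Step 3: the costs add up.* At most $2n_0T/m^2\le\mathcal N/2$ leaves receive more than $m^2/2$ measurements. Suppose that every leaf $\nu$ is first hit at some time $\tau_\nu$ at which it is not fresh. Then
$$\prod_\nu w_\nu(\tau_\nu)\le e^{-m^2\mathcal N/2}.\tag{10}$$

Condition on the inner keys. Fix a *pattern*, consisting of all $T$ winners and all times $\tau_\nu$. There are at most $(2m\mathcal N)^TT^{\mathcal N}\le e^{m^2\mathcal N/4}$ patterns.

Consider the following forced run. The oracle uses the prescribed winners. It reveals all shares of $\nu$ just before answering query $\tau_\nu$, taking simultaneous revelations in a fixed order. It evaluates $\Phi$ with the unrevealed leaf keys deleted.

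This run again makes only linear measurements. Just before $\nu$ is revealed, its shares have posterior $\bigotimes_i\gamma_{\nu i}$, and the sets $R_{\nu i}$ are known. Therefore
$$Y_\nu=\frac{\mathbf 1\{g_{\nu i}\in R_{\nu i}\text{ for all }i\}}{w_\nu(\tau_\nu)}$$
has conditional mean at most $1$. If the denominator vanishes, the numerator vanishes almost surely, and we set $Y_\nu=0$. Conditioning successively in the order of revelation gives $\mathbb E\prod_\nu Y_\nu\le1$.

If the real run has the fixed pattern, it coincides with the forced run and all the numerators equal $1$. By Markov's inequality, this pattern and (10) occur together with probability at most $e^{-m^2\mathcal N/2}$. Summing over patterns, (10) has probability at most $e^{-m^2\mathcal N/4}$.

The three steps bound the probability in the lemma by
$$J\mathcal NTe^{-m/4}+\mathcal NTe^{-m}+e^{-m^2\mathcal N/4}.$$
This is at most $1/10$, because $m\ge C_2\lambda$ and $J\mathcal NT\le(nK)^3$. ∎

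*Proof of Theorem 2.* By Lemma 5, the rescaled instances are admissible on $\mathcal E$. We check that a correct output hits the exit key of every phase.

For (G), an output that misses the exit key of phase $k$ has $F\ge\Phi\ge G_k\ge\eta^{2k}H/10$. After rescaling, its gap is at least $\eta^{2(P-1)}\Delta/30>\epsilon$.

For (S), the unscaled tolerance is $\epsilon_0=\sqrt{3H\rho/K}\le\delta/\sqrt{28}$, so $2\epsilon_0<\delta/\sqrt2$. By Lemma 5, the $z$-part of a correct output is within distance $\epsilon_0/\rho\le\delta$ of $Z_0$. The relevant register is then within $r_0/\sqrt2+\delta/c_0\le r_0$ of the single exit key.

Count the output as one more query. An algorithm as in the theorem hits all these keys with probability at least $\frac12\Pr(\mathcal E)>\frac1{10}$. The same is true for some fixed value of its random seed. Its number of queries, including the output, therefore exceeds the bound in Lemma 6. Since $m=\Omega(n/\log\lambda)$, (4) gives both claims, with $n_0=1$ and $n_0=m$ respectively. ∎

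**Remark 1 (Separation Oracles).** Suppose that $f$, $\nabla f$ and a separation oracle for the epigraph of $h$ are available. For the instances (2), one subgradient query to $\Psi$ supplies all of these, so the lower bound $nK/\lambda^C$ applies.

For (S) this is nearly tight. In Algorithm 1, $\|x_k-x_0\|\le k\sqrt{2\Delta/L}$. Shrinking $\mathbb B(x_0,r')$ towards $x_k$ therefore gives an $\mathcal O(R_0K^2\Delta/\Delta_k)$-rounding of $S_k$ without any queries. With exact cuts, the method of Lemma 7(a) then uses $\mathcal O(nK\log(KR_0))$ queries in total. For (G), the same argument gives $\mathcal O(nK\log(KR_0\Delta/\epsilon))$.

## V. Conclusion and Future Research Directions

The zeroth-order complexity of minimising proximal PL functions over unknown convex sets was shown to be $n^2\kappa\log(\Delta/\epsilon)$, up to logarithmic factors, when $n$ and $\kappa$ are at least polylogarithmic in $nK$. Under the corresponding restriction, finding stationary points has complexity $n^2L\Delta/\epsilon^2$, again up to logarithms. In the worst case, then, every proximal step costs about as much as a new convex optimisation problem.

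The powers of the logarithms were not optimised, and the lower bound does not cover constant dimension or constant condition number. Only queries were counted, and no numerical claims are made. The hard sets have corners, so it would be useful to know how much smoothness of the boundary is needed to reduce the factor $n^2$ to $n$.

## Appendix

### A. Auxiliary Lemmas

The first lemma adapts the method of [4].

**Lemma 7.** Let a convex body $S\subset\mathbb R^n$ be given by a membership oracle and an $R$-rounding, and let $0<\zeta,p\le1/2$. With probability at least $1-p$, either of the following can be computed from $\mathcal O(n^2\log^2(nR/(\zeta p)))$ queries:

(a) a point of $S$ that minimises a given linear function to within $\zeta$ times its range on $S$;

(b) a $20n^{3/2}$-rounding of $S$ (here take $\zeta=1/2$).

*Proof.* After an affine change of variables, $\mathbb B(0,1)\subseteq S\subseteq\mathbb B(0,R)$.

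*Separation.* The gauge $\phi$ of $S$ is convex and $1$-Lipschitz, and it can be evaluated by bisection. By homogeneity, its gradients have norm at least $1/R$.

Given $x\in\mathbb B(0,R)\setminus S$, draw $x'$ uniformly from $x+[-a,a]^n$. Almost surely $\nabla\phi(x')$ exists, and convexity gives $\langle\nabla\phi(x'),w-x\rangle\le2a\sqrt n$ for all $w\in S$.

Estimate this gradient by forward differences with step $b$, using values accurate to $b^2/a$. The exact difference quotient in coordinate $j$ lies between $\partial_j\phi(x')$ and $\partial_j\phi(x'+b\mathbf e_j)$. Integrating along that coordinate shows that these differ by at most $b/a$ in expectation. The expected norm of the total error is therefore at most $3nb/a$.

Choose $a$ and then $b$ polynomially small, and apply Markov's inequality. With $\mathcal O(n\log(nR/(\zeta p')))$ queries and probability at least $1-p'$, we obtain a unit vector $g$ such that
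$$\langle g,w-x\rangle\le\frac{\zeta}{10(n+1)}\quad\text{for all }w\in S.\tag{11}$$

*Cutting planes.* Maintain a known convex body $\Pi$, initially $\mathbb B(0,R)$, with centroid $c$ and covariance $\Sigma$. We use two facts, with distances measured in the norm $\|\Sigma^{-1/2}\cdot\|$:

- $\Pi$ contains the unit ball about $c$ and lies in the ball of radius $n+1$ about $c$ [19];
- a halfspace containing a point at distance $t$ from $c$ contains at least a fraction $1/e-t$ of $\Pi$ [20].

While $\Pi$ contains a Euclidean ball of radius $\zeta$, we have $\Sigma^{1/2}\succeq\frac\zeta{n+1}I$. A cut (11) made at a point within distance $1/10$ of $c$ then removes at least a tenth of the volume.

For (a), cut by (11) if $c\notin S$. Otherwise record $c$ and cut through it with the objective. Let $x^\ast$ be a minimiser. Until a sufficiently good point is recorded, $\Pi$ contains $x^\ast+\zeta(S-x^\ast)$. So it suffices to make $\mathcal O(n\log(R/\zeta))$ cuts and return the best recorded point.

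For (b), test the $2n$ points $c\pm\Sigma^{1/2}\mathbf e_j/10$. If all lie in $S$, return $c+\Sigma^{1/2}\mathbb B(0,1/(10\sqrt n))$. Otherwise cut at an infeasible one. Since $\Pi\supseteq S$, this stops after $\mathcal O(n\log(2R))$ cuts.

In both cases take $p'$ to be $p$ divided by the bound on the number of cuts. ∎

**Lemma 8.** Let $\phi=(\phi_1,\dots,\phi_k)$, $k=\mathcal O(1)$, have $G$-Lipschitz components. Let $\nabla\Theta$ be $\mathcal O(1)$-bounded and $\mathcal O(1)$-Lipschitz on a convex set containing the range of $\phi$. For each $j$, suppose either that $\nabla\phi_j$ is $\rho$-Lipschitz, or that $\phi_j$ is $\rho$-weakly convex and $\partial_j\Theta\ge0$. Then $\Theta\circ\phi$ is $\mathcal O(G)$-Lipschitz and $\mathcal O(G^2+\rho)$-weakly convex.

*Proof.* The Lipschitz bound is immediate. Also
$$\Theta(\phi(x'))\ge\Theta(\phi(x))+\langle\nabla\Theta(\phi(x)),\phi(x')-\phi(x)\rangle-\mathcal O(G^2)\|x'-x\|^2.$$
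The inner product is $\mathcal O(\rho)$-weakly convex in $x'$. Thus $\Theta\circ\phi$ is supported from below at every point by a quadratic of curvature $-\mathcal O(G^2+\rho)$. ∎

**Lemma 9.** Let $m\ge2$ and let $X_1,\dots,X_m\in\mathbb R^m$ be independent. Suppose that $X_i$ lies in an affine subspace of dimension $k_i$, with density at most $(2\pi)^{-k_i/2}/w_i$ there. If $\sum_ik_i\ge m^2/2$ and $\prod_iw_i\ge e^{-m^2}$, then for every $y$,
$$\Pr\Big(\Big\|\frac1m\sum_iX_i-y\Big\|\le r_0\Big)\le e^{-m}.$$

*Proof.* Let $Y=\sum_iX_i-my$, let $\xi\sim N(0,I/(r_0^2m))$, and let $\hat p_i$ be the characteristic function of $X_i$. By Hölder's inequality, the probability is at most
$$e^{m/2}\,\mathbb E\,e^{-\|Y\|^2/(2r_0^2m)}\le e^{m/2}\,\mathbb E\prod_i|\hat p_i(\xi)|\le e^{m/2}\prod_i\big(\mathbb E|\hat p_i(\xi)|^m\big)^{1/m}.$$

Put $q=m/(m-1)$. For a density $p$ on $\mathbb R^k$ with characteristic function $\hat p$, the sharp Hausdorff–Young inequality [21] states that
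$$\int|\hat p|^m\le(2\pi)^k\big(q^{1/q}m^{-1/m}\big)^{km/2}\|p\|_q^m.$$
Since $q^{m-1}\le e$ and $\|p\|_q^m\le\|p\|_\infty$, the right-hand side is at most $(2\pi)^k(e/m)^{k/2}\|p\|_\infty$.

Now $|\hat p_i(\xi)|$ depends only on a $k_i$-dimensional projection of $\xi$, whose density is at most $(r_0^2m/2\pi)^{k_i/2}$. Hence $\mathbb E|\hat p_i(\xi)|^m\le(er_0^2)^{k_i/2}/w_i$, which also holds trivially for $k_i=0$. As $er_0^2=e^{-11}$, the probability is at most $e^{m/2}e^{-11m/4}e^m\le e^{-m}$. ∎
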